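# Resource Constrained Shortest Paths on Gaussian Grids in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resource constrained shortest path problem (CSP) is NP-hard, yet Mehlhorn and Ziegelmann observed almost linear running times for an exact algorithm on random grids with one resource. We prove a result of this kind. We consider directed grids of fixed dimension whose cost-resource pairs are independent samples of one bivariate normal distribution. The single resource limit exceeds the expected minimum consumption by at least a constant per path edge. We give an exact algorithm that runs in linear time with probability $1-o(1)$. On the planar grid with $n$ nodes, pruning leaves $n^{1/2+o(1)}$ edges and closing the gap takes time $n^{3/4+o(1)}$. We also show that the additive gap of the linear programming relaxation is bounded in probability. The proofs apply to a larger class of layered graphs.

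## 1 Introduction

An instance of CSP consists of a directed graph with $n$ nodes and $m$ edges, a source $s$, a target $t$, and a limit $\lambda$. Each edge $e$ has a cost $c_e$ and a resource consumption $r_e$. We want a cheapest $s$-$t$ path of total consumption at most $\lambda$. The problem is NP-hard [HZ80]. It stays so on directed grids, since a knapsack instance can be laid out along the diagonal squares.

The exact algorithms of [HZ80, BC89, MZ00] solve a relaxation, prune the graph, and close the remaining gap. Mehlhorn and Ziegelmann [MZ00] proved that the first step needs logarithmically many shortest path computations. In their experiments with one resource the last step was cheap, so an NP-hard problem was solved in almost linear time. We ask whether this can be a theorem.

The known bounds are far from linear. Hassin's scheme [Has92] takes time of order $nm$ and only approximates. Beier, Röglin and Vöcking [BRV07] bound the expected number of Pareto optimal solutions under random weights by about $m^2$. On acyclic graphs this gives an exact labeling algorithm with expected time about $m^3$, the best bound we know of for the instances studied here. Frieze and Tkocz [FT21] show that the relative gap vanishes on random complete graphs.

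Almost linear expected time is known for random knapsack instances [BV04], following [Lue82, GM84]. Small gaps are known for random 0-1 programs with few constraints [BDHT23]. In these problems every variable can be changed on its own. For paths, the available changes depend on the path, and the path depends on the weights.

*The model:* We consider simple graphs with layers $0,\dots,L$. The first layer is $\{s\}$, the last is $\{t\}$, and each edge leads to the next layer. Every edge lies on an $s$-$t$ path, and "path" means $s$-$t$ path unless we say otherwise. Position $i$ is a *switch* of a path if its nodes in layers $i-1$ and $i+1$ are also joined through a different middle node. We call the graph $(\alpha,\beta,d)$-*flexible* if

- all in- and out-degrees are at most $d$, and $m\le L^d$,
- some path has at least $\alpha L$ switches, and
- at most $e^{\alpha^2L/100}$ paths have fewer than $\beta L$ switches.

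The main example is the grid $\{0,\dots,N\}^d$, $d\ge2$, with edges in the increasing coordinate directions and with $s,t$ in opposite corners. Here $L=dN$, and the switches of a path are its turns. A staircase has $L-1$ turns, and at most $\sum_{i<\beta L}\binom{L-1}{i}d^{i+1}$ paths have fewer than $\beta L$ turns. Large grids are therefore flexible with $\alpha=1/2$ and a small constant $\beta$. Trellises of bounded width at least two, with complete connections between consecutive layers, are flexible too.

The pairs $(c_e,r_e)$ are independent samples of one bivariate normal distribution with a fixed nonsingular covariance matrix. The distribution is known to the algorithm. All paths have $L$ edges, so the means are immaterial and may be taken large enough to make the data positive. The limit is chosen before the weights are drawn and satisfies

$$\lambda\ \ge\ \mathbf E\big[\min_p r(p)\big]+\varepsilon L .$$

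The positive numbers $\alpha,\beta,d,\varepsilon$ are constants. Arithmetic on reals, including rounding, has unit cost.

**Theorem 1.** *There is a deterministic algorithm for CSP on layered graphs that always returns the correct answer. On flexible graphs with Gaussian weights and a limit as above, it runs in time*
$$O(m)+L^{3/2+o(1)}$$
*with probability $1-\exp(-\Omega((\ln L)^{1/3}))$. In particular, it runs in linear time with this probability on the directed grids of every fixed dimension $d\ge 2$.*

Section 2 treats the relaxation. Its main point is that *all* nearly shortest paths simultaneously contain switches of every prescribed kind. Their consumption can therefore be adjusted precisely and at a very small price. Section 3 uses this to close the gap by repeated rounding and pruning. Our algorithm has the three steps of [MZ00], but it does not rank paths. Rounding was combined with pruning before by Dumitrescu and Boland [DB03].

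## 2 The Relaxation

Let $LB$ be the optimum of the linear program of [MZ00], which minimizes cost over convex combinations of paths with average consumption at most $\lambda$. Let $OPT$ be the optimum of CSP.

Throughout, $g=g(L)$ tends to infinity and satisfies $g\le(\ln L)^{1/3}$. For Theorem 1 we take $g=(\ln L)^{1/3}$. "With high probability" (whp) means with probability $1-e^{-\Omega(g)}$. We assume that $L$ is large and put

$$Q=\exp\big((\ln L)^{6/7}\big),\qquad \tau=Q^2/L .$$

Thus $Q=L^{o(1)}$, while $Q$ exceeds every fixed power of $\ln L$.

**Theorem 2.** *In the model of Section 1, whp a feasible path exists and $OPT-LB=O(g)$.*

Since $g$ may grow arbitrarily slowly, the gap is bounded in probability. The path costs, in contrast, spread over a range of order $L$. We prove the theorem at the end of this section.

### 2.1 Choosing the Multiplier

We shift and scale the data so that $c_e$ and $r_e$ are standard normal, with correlation $\rho\in(-1,1)$. For independent standard normal edge weights $y_e$ let $\kappa=-\mathbf E\min_p y(p)$. Then

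$$0.39\,\alpha L\le\kappa\le L\sqrt{2\ln d},\qquad \Pr\big[\,|\min_p y(p)+\kappa|>x\sqrt L\,\big]\le 2e^{-x^2/2}. \tag{1}$$

For the lower bound, take a path with $\alpha L/2$ switches of the same parity and choose the better of two alternatives at each. Each choice gains $\sqrt{2/\pi}$ in expectation. The upper bound holds because there are at most $d^L$ paths. The tail bound is Gaussian concentration for a $\sqrt L$-Lipschitz function [BLM13].

The algorithm rounds $-\min_p r(p)$ to a multiple $\hat\kappa$ of $\sqrt L$ and sets

$$\psi=\max(\rho,-\lambda/\hat\kappa),\qquad a=\sqrt{\frac{1-\psi^2}{1-\rho^2}},\qquad \nu=\psi-a\rho,\qquad w_e=a\,c_e+\nu\, r_e .$$

Let $K=\gamma\sqrt g$, where the small constant $\gamma$ is fixed later. By (1), whp $|\hat\kappa-\kappa|\le2K\sqrt L$. This leaves $O(K)$ possible values of $\psi$. For each of them $|\psi|$ is bounded away from 1, because $\lambda\ge-\kappa+\Omega(L)$. A union bound over $O(K)$ values preserves "whp". *We therefore analyze one such value and treat it as a constant that does not depend on the weights.*

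We then have $a=\Theta(1)$ and $0\le\nu=O(1)$, with $\nu=0$ exactly if $\psi=\rho$. The pair $(w_e,r_e)$ is standard bivariate normal with correlation $\psi$.

Let $p_0$ be the $w$-shortest path and $w^*=w(p_0)$. The *excess* of a path is $X(p)=w(p)-w^*$. The *value* of a feasible path is

$$V(p)=X(p)+\nu\,(\lambda-r(p))=a\,c(p)+\nu\lambda-w^* .$$

CSP asks for the feasible path $p^*$ of least value $V^*$. Lagrangean duality gives $LB\ge(w^*-\nu\lambda)/a$, and hence

$$OPT-LB\le V^*/a. \tag{2}$$

We can write $r_e=\psi w_e+\sqrt{1-\psi^2}\,\zeta_e$, where the $\zeta_e$ are standard normal and independent of $w$. So $\zeta(p_0)$ is normal with variance $L$. Together with (1) this gives $|r(p_0)+\psi\kappa|\le 2K\sqrt L$ whp. Moreover $\lambda\ge-\psi\hat\kappa$, with equality if $\nu>0$. Thus whp

$$\text{either }\ \nu=0\text{ and }p_0\text{ is feasible,}\qquad\text{or }\ |r(p_0)-\lambda|\le4K\sqrt L. \tag{3}$$

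### 2.2 Switches of a Prescribed Kind

A *flip* replaces the middle node at a switch. Its *effect* is the resulting change $(\Delta w,\Delta r)$. The *active* switches of a path are those of the parity in which it has more switches (even, in case of a tie). Flips at different active switches can be made together, and their effects add up.

We first exclude two unlikely events. For a constant $R$, call position $i$ of a path *tame* if $|w_e|\le R$ for all edges leaving its node in layer $i-1$ and all edges entering its node in layer $i+1$. Let $\mathcal E$ be the event that

(a) every path of excess at most $2g$ has at least $\beta L$ switches, and

(b) every path has at most $\beta L/8$ positions of each parity that are not tame.

By (1), $w^*\le-\alpha L/3$ except with probability $e^{-\Omega(L)}$. The probability that some path with fewer than $\beta L$ switches has weight below $-\alpha L/4$ is at most $e^{\alpha^2L/100-\alpha^2L/32}$. This gives (a).

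For a fixed path, positions of one parity are tame independently, each with a probability that tends to 1 as $R$ grows. For large $R$, a union bound over $d^L$ paths and $2^L$ sets of positions gives (b). Hence $\Pr[\mathcal E]\ge1-e^{-\Omega(L)}$.

The next proof uses resampling in the manner of van den Berg and Kesten [BK93]. We apply it to a penalized optimum, which makes the conclusion hold for all paths of small excess at once.

**Lemma 1.** *There is a constant $\gamma_0>0$ with the following property. Let $T\subseteq[-1,1]\times[0,1]$ be a fixed set of area $|T|\ge Q/(7L)$. On $\mathcal E$, outside an event of probability $2^{-\Omega(Q)}$, every path of excess at most $2g$ has at least $\gamma_0|T|L$ active switches that admit a flip with effect in $T\cup(-T)$.*

*Proof.* Fix a parity, and consider only positions of this parity. Let $\mathcal P$ be the set of paths with at least $\beta L/2$ switches at such positions. We may assume $\mathcal P\neq\emptyset$. Flips at these positions preserve membership in $\mathcal P$.

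Call a two-edge segment around such a position *marked* if it admits a flip with effect in $T\cup(-T)$. Let $f$ be the weight of the segment, plus 1 if it is marked. Let $\mathrm{mk}(p)$ be the number of marked segments of $p$. Let $\hat p$ minimize $F=w+\mathrm{mk}$ over $\mathcal P$; it is unique almost surely. For an integer $j$ chosen below, let $B$ be the event that (b) holds and $\mathrm{mk}(\hat p)\le j$. We show $\Pr[B]\le2^{-j}$.

Take a path $p\in\mathcal P$ and a set $A$ of $j$ of its switches. Let $B_{p,A}$ be the event that $\hat p=p$, that $\mathrm{mk}(p)\le j$, and that all positions in $A$ are tame. At each $i\in A$ let $(u,b,v)$ be the segment of $p$, and fix a second segment $(u,b',v)$. We call these two segments the *sides* at $i$.

Draw the pairs $(w_e,r_e)$ on the four edges of the sides again, independently of everything else. This does not change the distribution of the instance. Put $R'=3R+9$. Call the draw at $i$ *favorable* if the four new weights lie within 2 of $-R'$ and the flip from $b$ to $b'$ has its effect in $T$.

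A favorable draw has probability at least $\gamma_1|T|$ for a constant $\gamma_1>0$. Indeed, let three of the new pairs lie within $1/3$ of $(-R',0)$ in each coordinate. It then suffices that the fourth lies in a certain translate of $T$, on which the density is bounded below.

Assume that $B_{p,A}$ held before the draws and that all draws are favorable. For $i\in A$ put
$$G_i=f_{\rm old}(u,b,v)-\min\{f_{\rm new}(u,b,v),\,f_{\rm new}(u,b',v)\}.$$
Then $G_i\ge2R'-2R-5$. A segment around position $i$ that is not a side contains at most one redrawn edge. So its $f$-value drops by at most $R+R'+3<G_i$. Segments around other positions are not affected.

For $q\in\mathcal P$, obtain $q^\circ\in\mathcal P$ by choosing the middle node $b$ wherever $q$ uses a side. Then
$$F_{\rm new}(q)\ \ge\ F_{\rm old}(q^\circ)-\sum_{i\in A}G_i\ \ge\ F_{\rm old}(p)-\sum_{i\in A}G_i .$$
Equality requires that $q$ uses a side at every $i\in A$ and that $q^\circ=p$. It is attained by choosing the better sides. Both sides are now marked, so the new instance lies in the event

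$$C_{p,A}:\quad \hat p\text{ agrees with }p\text{ outside }A,\text{ is marked at all positions of }A,\text{ and }\mathrm{mk}(\hat p)\le2j .$$

Consequently $\Pr[C_{p,A}]\ge(\gamma_1|T|)^j\Pr[B_{p,A}]$.

An instance lies in at most $\binom{2j}{j}d^j\le(4d)^j$ of the events $C_{p,A}$. On $B$, the path $\hat p$ has at least $\beta L/4$ tame switches. So at least $(\beta L/(4j))^j$ of the events $B_{p,A}$ occur, provided $j\le\beta L/4$. Summing over all $(p,A)$ yields

$$\Pr[B]\le\Big(\frac{16\,d\,j}{\gamma_1\beta|T|L}\Big)^j\le2^{-j}\qquad\text{for }\ j=\Big\lfloor\frac{\gamma_1\beta|T|L}{32d}\Big\rfloor=\Omega(Q).$$

If (b) holds and $B$ does not, every $p\in\mathcal P$ satisfies $w(p)+\mathrm{mk}(p)\ge F(\hat p)\ge w^*+j$. For $X(p)\le2g$ this means $\mathrm{mk}(p)\ge j-2g\ge j/2$. By (a), such a path belongs to $\mathcal P$ for its active parity. Applying the argument to both parities finishes the proof. ∎

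### 2.3 Adjusting the Consumption

The next lemma says that the consumption of a nearly shortest path can be changed by a prescribed amount, at a price of about $L^{-1/2}$ per unit. The growth argument for subset sums in its proof goes back to Erdős and Rényi [ER65].

**Lemma 2.** *There is a constant $C$ such that, with $\Lambda=C\sqrt{g/L}$, the following holds with probability $1-2^{-\Omega(Q)}$. For every path $p$ with $X(p)\le g$ and every real $D$ with $|D|\le g/\Lambda$ there is a path $p'$ with*

$$D-1/L\le r(p')-r(p)\le D,\qquad X(p')\le X(p)+\Lambda|D|+\tau/4 .$$

*Proof.* Let $\eta=Q/L$ and $M=L^2$. Let $I$ be the least even integer with $I\eta\ge C'\sqrt{g/L}$, where $C'$ is a large constant. Choose $C$ so that $\Lambda\ge2I\eta$. For an integer $i$ with $|i|\le I$ and a set $Z\subseteq[0,1]$ put

$$T_i(Z)=\{(x,z):\ z\in Z,\ 0\le x-i\eta z\le\eta\}.$$

This set has area $\eta|Z|$. We use Lemma 1 for $Z=J:=[1/2,1]$ and for the following further sets.

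Call a finite set $S$ of integers *dense* if it contains more than $3M/4$ of some $M$ consecutive integers. If $S$ is not dense, the average of $|S\cap(S+y)|$ over $y\in\{1,\dots,M\}$ is at most $\frac34|S|$. So at least $M/7$ of these $y$ satisfy $|S\cap(S+y)|\le\frac78|S|$. For each of them and for either sign,

$$|S\cup(S\pm y)|\ge\tfrac98|S|. \tag{4}$$

Let $Z(S)$ be the union of the intervals $((y-1)/M,\,y/M]$ over these $y$. It has measure at least $1/7$.

Choose $k=O(\log L)$ with $(9/8)^k>kM+1$. We include $Z(S)$ whenever $S$ is not dense and is the set of subset sums of at most $k$ integers from $[-M,M]$. Altogether there are $\exp(O(\log^2L))$ sets $T_i(Z)$, and none of them depends on the weights. With probability $1-2^{-\Omega(Q)}$, the conclusion of Lemma 1 holds for all of them. The rest of the proof is deterministic.

*A common price for both directions:* Let $q$ be any path with $X(q)\le2g$, and let $n_0=\gamma_0Q/4$. Call $i$ *rising* if at least $n_0$ active switches of $q$ admit a flip with effect in $T_i(J)$. Call it *falling* if the same holds for $-T_i(J)$. By Lemma 1, every $i$ is rising or falling.

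Suppose that all $i\in[I/2,I]$ are falling. A switch admits at most $d$ flips, and the effect of a flip lies in at most three of the sets $-T_i(J)$. So at least $In_0/(6d)$ active switches admit a flip with $\Delta w\le-I\eta/5$. Making all these flips lowers the weight by at least

$$\frac{I^2\eta\, n_0}{30d}=\frac{\gamma_0(I\eta)^2L}{120d}>2g,$$

if $C'$ is large. This is impossible, so some $i\in[I/2,I]$ is rising. The same computation shows that some $i\in[-I,-I/2]$ is falling.

Between these two indices there is an $i$ such that $i$ is falling and $i+1$ is rising. Every flip with effect in $\pm T_i([0,1])$ or $\pm T_{i+1}([0,1])$ satisfies

$$\Delta w\le i\eta\,\Delta r+2\eta. \tag{5}$$

*Coarse adjustment:* In particular, every such $q$ has a flip with $\Delta r\in J$ and a flip with $\Delta r\in-J$, both with $\Delta w\le\Lambda|\Delta r|$. Starting from $p$, we make flips of the appropriate sign, one after the other, until the remaining amount $D'$ satisfies $|D'|\le1$. We never overshoot, and the excess stays below $g+\Lambda|D|\le2g$. Let $q$ be the resulting path, with its index $i$ as above. The excess has grown by at most $\Lambda(|D|-|D'|)$.

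*Fine adjustment:* Give a flip with $\Delta r=\pm z$, $z\in(0,1]$, the integer *size* $\pm\lceil Mz\rceil$. All flips below are at distinct active switches of $q$. We use only $O(\log L)$ of them, while $\Omega(Q)$ of each kind are available.

Start with $S=\{0\}$. As long as $S$ is not dense, select a flip with effect in $\pm T_i(Z(S))$, and let $S$ be the set of subset sums of the sizes selected so far. By (4) and the choice of $k$, the set $S$ becomes dense within $k$ steps. Repeat this with new switches to obtain a second dense set $S'$.

The sum $S+S'$ contains $M$ consecutive integers. Indeed, for at least $M$ consecutive values of $y$, the two windows of length $M$ in which $S$ and $y-S'$ are dense have a union of at most $3M/2$ elements. The two sets must then meet.

This interval lies within $O(kM)$ of zero. We can translate it upwards by flips from $T_{i+1}(J)$ and downwards by flips from $-T_i(J)$. Each step has length between $M/2$ and $M$. After $O(k)$ steps the interval contains the integer $\lfloor M(D'-1/(2L))\rfloor$.

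So there are $O(\log L)$ flips whose sizes add up to this integer. Their total $\Delta r$ differs from $D'-1/(2L)$ by $O(\log L)/M\le1/(2L)$. By (5), their total $\Delta w$ is at most $\Lambda|D'|+O(\eta\log L)\le\Lambda|D'|+\tau/4$. ∎

*Proof of Theorem 2.* Choose $\gamma$ so small that $4K\sqrt L\le g/(3\Lambda)$. In the first case of (3) we have $V^*=0$. In the second case we apply Lemma 2 to $p_0$ with $D=\lambda-r(p_0)$. This gives a feasible path of value at most $g/3+\tau/4+\nu/L$. Hence whp

$$V^*\le g/2, \tag{6}$$

and (2) proves the theorem. ∎

## 3 Pruning and Closing the Gap

The effect of pruning is governed by a counting form of the isolation lemma [MVV87], similar to the winner gap estimate of Beier and Vöcking [BV06]. We need a bound in terms of the path length $L$ instead of the number of edges.

Let the $y_e$ be independent centered normal variables whose common variance is $\Theta(1)$. Let $h(p)=y(p)+h_0(p)$, where the numbers $h_0(p)\in\mathbb R\cup\{\infty\}$ are fixed and not all infinite. Call an edge $\Delta$-*undecided* if it is used by some, but not all, of the paths with $h(p)\le\min h+\Delta$. The threshold

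$$\theta_e=\min_{p\not\ni e}h(p)-\min_{p\ni e}\big(h(p)-y_e\big)$$

does not depend on $y_e$. Almost surely, the minimizer of $h$ uses $e$ exactly if $y_e<\theta_e$. A $\Delta$-undecided edge satisfies $|y_e-\theta_e|\le\Delta$.

**Lemma 3.** *Let $0<\Delta\le g$. For each edge $e$ let $Y_e\subseteq[\theta_e-g,\theta_e+g]$ be a set of measure at most $2\Delta$ that is determined by the other variables (empty if $\theta_e$ is infinite). With probability at least $1-Q^{-1/2}$, fewer than $\Delta LQ$ edges have $y_e\in Y_e$. In particular, fewer than $\Delta LQ$ edges are $\Delta$-undecided.*

*Proof.* Scale to variance 1, which changes $g$ to some $g'=O(g)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We claim that

$$\varphi(x)\le Q^{1/3}\,\Phi(\theta)+1/m\qquad\text{whenever }|x-\theta|\le g'.$$

This is clear for $\theta\ge0$. For $\theta<-\sqrt{2\ln m}-g'$ we have $\varphi(x)\le1/m$. In the remaining case $\Phi(\theta)\ge\varphi(\theta-1)$, and

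$$\varphi(x)/\varphi(\theta-1)\le e^{(|\theta|+1)(g'+1)}=e^{O(g\sqrt{\ln L})}\le Q^{1/3}.$$

Condition on all variables except $y_e$ and integrate the claim over $Y_e$. Then take expectations and sum over $e$. The minimizer has $L$ edges, so $\sum_e\Pr[y_e<\theta_e]=L$. The expected count is therefore $O(\Delta)(Q^{1/3}L+1)\le\Delta L\sqrt Q$, and Markov's inequality applies. ∎

**Pruning:** We compute a tree of $w$-shortest paths to $t$. Let $\mathrm{dist}(v)$ and $\mathrm{res}(v)$ be the weight and the consumption of the tree path from $v$. For an edge $e=(u,v)$ put

$$\bar w_e=w_e+\mathrm{dist}(v)-\mathrm{dist}(u)\ge0,\qquad \bar r_e=r_e+\mathrm{res}(v)-\mathrm{res}(u).$$

Both numbers vanish on tree edges. Following Eppstein [Epp99], we call the other edges *sidetracks*. For every path, $X(p)=\bar w(p)$ and $r(p)=r(p_0)+\bar r(p)$.

Call a path *short* if $X(p)\le g$. Let $H$ consist of the edges on short paths. We discard all other edges and make two tests:

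(T1) At most $Q\sqrt L$ sidetracks in $H$ have $\bar w_e\le L^{-1/2}$.

(T2) The two numbers $\Gamma_\pm=\max_p\big(\pm L^{-1/2}\bar r(p)-X(p)\big)$ are at most $Q$.

Everything so far takes a constant number of shortest path computations in an acyclic graph, and thus time $O(m)$.

Put $W=2Q\sqrt L$. If (T1) holds, a short path has at most $Q\sqrt L+g\sqrt L\le W$ sidetracks. If (T2) holds, a short path has $|\bar r(p)|\le W$. The same bound holds for each of its prefixes, because a prefix continued along the tree is a short path with the same value of $\bar r$.

**Lemma 4.** *Whp both tests succeed, and $H$ has fewer than $gLQ$ edges outside $p_0$.*

*Proof.* Apply Lemma 3 with $h=w$. The edges of $H$ outside $p_0$ are $g$-undecided, which gives the bound on their number.

A sidetrack $e=(u,v)$ of $H$ has $w_e\in[\theta_e,\theta_e+g]$. It also has $\bar w_e=w_e-\theta'_e$, where $\theta'_e$ is the distance from $u$ to $t$ without $e$, minus $\mathrm{dist}(v)$. This number does not depend on $w_e$. Now (T1) follows from Lemma 3 with $\Delta=L^{-1/2}$ and
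$$Y_e=[\theta_e,\theta_e+g]\cap[\theta'_e,\theta'_e+L^{-1/2}].$$

For (T2) let $x=\pm L^{-1/2}$. The weights $xr_e-w_e$ are independent centered normal variables of variance $1-2x\psi+x^2$. Also $\mathbf E\,w^*=-\kappa$ and $\mathbf E\,r(p_0)=-\psi\kappa$. Hence

$$\mathbf E\,\Gamma_\pm=\kappa\Big(\sqrt{1-2x\psi+x^2}-1+x\psi\Big)\le\kappa x^2/2=O(1).$$

Since $\Gamma_\pm\ge0$, Markov's inequality completes the proof. ∎

**Gap Closing:** We blur the limit by an amount $\delta\ge0$. Define

$$\mathrm{pen}_\delta(x)=\begin{cases}\nu\max(0,\ \lambda-\delta-x)&\text{if }x\le\lambda+\delta,\\ \infty&\text{otherwise,}\end{cases}\qquad V_\delta(p)=X(p)+\mathrm{pen}_\delta(r(p)).$$

Then $V_0$ is the value $V$, and $V_\delta\le V_0$. Let $V^*_\delta$ be the minimum of $V_\delta$ over all paths. The next lemma shows that blurring by $\delta$ loses only about $\delta/\sqrt L$. This is what permits coarse rounding.

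**Lemma 5.** *Whp, $V^*\le V_\delta^*+\Lambda\delta+\tau/2$ for all $\delta\in[0,g/\Lambda]$.*

*Proof.* Let $p$ minimize $V_\delta$. By (6), $X(p)\le V_\delta^*\le V^*\le g$. Apply Lemma 2 with $D=\min(\delta,\lambda-r(p))\in[-\delta,\delta]$. The resulting path $p'$ is feasible, and
$$\lambda-r(p')\le\max(0,\lambda-\delta-r(p))+1/L.$$
Hence $V(p')\le V_\delta(p)+\Lambda\delta+\tau/4+\nu/L$. ∎

*The rounds:* Put $\Delta_j=2^{-j}g$ and $\delta_j=\Delta_j\sqrt L/Q$. Starting with the graph $H$, we run rounds $j=1,2,\dots$ as long as $\Delta_j\ge\tau$.

In round $j$ we round every $\bar r_e$ down to a multiple $\tilde r_e$ of $\delta_j/W$. Only sidetracks are changed, so the error on a short path or one of its prefixes is at most $\delta_j$. Let

$$U_j(p)=X(p)+\mathrm{pen}_{\delta_j}\big(r(p_0)+\tilde r(p)\big).$$

The definition of the penalty gives

$$V_{2\delta_j}(p)\le U_j(p)\le V_0(p)\qquad\text{for every short path }p. \tag{7}$$

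Let $b_j$ be the minimum of $U_j$ over the paths of the current graph, and set the cutoff $\sigma_j=\min(g,\ b_j+\Delta_j)$. We keep exactly the edges that lie on a path $p$ of the current graph with $U_j(p)\le\sigma_j$.

To carry this out, we *compress* the current graph. We suppress the nodes of in- and out-degree one and add up $\bar w$ and $\tilde r$ along the merged edges. A graph with $u$ edges outside some path is compressed to at most $3u+1$ edges.

Only paths with $U_j\le g$ matter. These are short, so their prefixes have $|\tilde r|\le2W$. We therefore use as states the pairs of a node and a multiple of $\delta_j/W$ in $[-2W,2W]$. A forward pass finds the least excess needed to reach each state. A backward pass finds the least excess plus penalty needed to finish from it. Together they determine $\sigma_j$ and the edges to keep. The two passes take time $O(W^2/\delta_j)$ per compressed edge.

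*The last step:* Let $u$ be the number of edges of the compressed graph after the last round. Put $\bar c_e=\bar w_e-\nu\bar r_e$. On feasible paths, $\bar c$ differs from $V$ by a constant. Each compressed edge lies on a short path and hence has $|\bar c_e|=O(W)$.

Round these numbers down to multiples of $1/(uQL)$. The error on a path is less than $1/(QL)$. We run the usual dynamic program over rounded costs [Has92] with the exact consumptions. For each node and each rounded cost we keep the two prefixes of least consumption. In time $O(u^3QWL)$ this yields a feasible path $\hat p$ of least rounded cost, and the least rounded cost of any other feasible path. We make a final test:

(T3) Every other feasible path of the remaining graph has rounded cost at least $\bar c(\hat p)$, and $V(\hat p)\le\sigma_j$ for all $j$.

If (T1)–(T3) succeed, we return $\hat p$. If a test fails, if no feasible path remains, or if the parameters of Section 2.1 are undefined, we solve the original instance by any exact method.

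*Proof of Theorem 1.* We first show that the answer is always correct. Suppose that the tests succeed and that some feasible path $q$ has $V(q)<V(\hat p)$. Then $V(q)\le\sigma_j\le g$ for all $j$. So $q$ is short, and by (7) it survives every round. Its rounded cost is at most $\bar c(q)<\bar c(\hat p)$, which contradicts (T3).

For the running time we apply Lemma 3 after conditioning on all consumptions. We have $w_e=\psi r_e+y_e$, where the $y_e$ are independent of $r$ and have variance $1-\psi^2$. Apart from the term $-w^*$, which is common to all paths, each $V_\delta$ thus has the form required by the lemma. A union bound over $O(\log L)$ applications shows that whp

(i) for every round $j$, fewer than $2\Delta_jLQ$ edges are $2\Delta_j$-undecided for $V_{2\delta_j}$, and

(ii) no edge is $1/(QL)$-undecided for $V_0$.

Assume (i), (ii), (6), and the conclusions of Lemmas 4 and 5. Since $2\Lambda\delta_j\le\Delta_j/2$ and $\tau\le\Delta_j$, Lemma 5 gives

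$$V^*\le V^*_{2\delta_j}+\Delta_j. \tag{8}$$

We claim that $p^*$ survives all rounds. It lies in $H$ by (6). Suppose that it is present in round $j$. Then $b_j\le V^*\le g/2$ by (7). The path attaining $b_j$ is therefore short, and (7) and (8) give
$$b_j\ge V^*_{2\delta_j}\ge V^*-\Delta_j.$$
Thus $\sigma_j\ge V^*\ge U_j(p^*)$, and $p^*$ is kept.

Every edge kept in round $j$ lies on a short path $p$ with

$$V_{2\delta_j}(p)\le\sigma_j\le V^*+\Delta_j\le V^*_{2\delta_j}+2\Delta_j .$$

The path $p^*$ satisfies the same bound. So every kept edge outside $p^*$ is $2\Delta_j$-undecided, and by (i) there are fewer than $2\Delta_jLQ$ of them.

Together with Lemma 4, this shows that the compressed graph in round $j$ has $O(\Delta_jLQ)$ edges. The round takes time

$$O(gLQ)+O\big(\Delta_jLQ\cdot W^2/\delta_j\big)=O(Q^4L^{3/2}),$$

where the first term accounts for rounding and compressing. There are $O(\log L)$ rounds.

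In the last round $\Delta_j<2\tau$. Hence $u=O(Q^3)$, and the last step takes time $O(Q^{11}L^{3/2})$. By (ii), every feasible path other than $p^*$ has value greater than $V^*+1/(QL)$. Its rounded cost therefore exceeds $\bar c(p^*)$. So $\hat p=p^*$, and (T3) succeeds because $\sigma_j\ge V^*$ for all $j$.

The total time is $O(m)+O(Q^{11}L^{3/2})=O(m)+L^{3/2+o(1)}$. On grids $m=\Omega(L^2)$, so the first term dominates. ∎

## 4 Conclusion

On directed Gaussian grids, CSP with one resource can be solved exactly, with high probability, in the time of a constant number of shortest path computations. On the planar grid the pruned graph has $n^{1/2+o(1)}$ edges, and the remaining work is $n^{3/4+o(1)}$. This proves, for our algorithm and model, the behavior that Mehlhorn and Ziegelmann observed: closing the gap is the cheap step.

The result is asymptotic, and we report no experiments. It bounds the running time with high probability, not in expectation. We have not shown that the path ranking of [HZ80, MZ00] is equally fast.

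Our model also differs from the experimental instances of [MZ00]. We used normal weights and paths of equal length in an essential way in (3) and in test (T2). There they show that the consumption of the Lagrangean path is predictable to within about $\sqrt L$. For other distributions, or for undirected grids, our method would require excluding long segments of the lower hull. This is related to differentiability questions in first-passage percolation [Bat24]. These cases, and the case of several resources, remain open.
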